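\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{{\mathbf E}}
\newcommand{\PP}{{\mathbf P}}
\newcommand{\Var}{{\mathbf{Var}}\,}
\newcommand{\cov}{{\mathbf{cov}}}
\newcommand{\one}{{\mathbf 1}}

\begin{document}

\title[Stationary imitations of infinite urn schemes]{A sharp bound for backward processes of numbers of non-empty urns in stationary imitations of infinite urn schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

{\small
\begin{quote}
\noindent{\sc Abstract.}
Chebunin and Kovalevskii proved a joint functional central limit theorem for the forward and backward numbers of non-empty urns, for independent balls and regularly varying probabilities with exponent $\theta\in(0,1)$. We replace independence by stationarity, but require that the first hitting times of all urns keep exactly their joint law. The forward process is then unchanged in law. We prove that the uniform norm of the normalized backward process is at most $(1+o_p(1))\sqrt{\theta(2^\theta-1)\log n}$, and we construct a sequence, mixing in the sense of ergodic theory, that attains this bound. We also describe all subsequential limits of the finite-dimensional distributions of the pair at rational times, and show that a single mixing sequence has all of them.
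\medskip
\end{quote}
}

\section{Introduction}

Let $X_1,X_2,\ldots$ be random positive integers: $X_k$ is the urn of the $k$th ball, or the $k$th word of a text. For $a\ge0$ put
\[
T_i(a)=\inf\{k\ge1: X_{a+k}=i\},\qquad T(a)=(T_i(a))_i,\qquad R(a,k)=\#\{i: T_i(a)\le k\}.
\]
The forward and backward processes of a sample of size $n$ are
\[
R_k=R(0,k),\qquad R'_k=R(n-k,k),\qquad 0\le k\le n.
\]

Throughout, $p=(p_i)$ is a probability distribution with $p_1\ge p_2\ge\ldots>0$, and
\begin{equation}\label{rv}
\alpha(x)=\#\{i: p_i\ge1/x\}\quad\text{varies regularly with index }\theta\in(0,1).
\end{equation}
We write $\Phi(k)=\sum_i(1-(1-p_i)^k)$, $N=\Phi(n)$, and, for $0\le t\le1$,
\[
Z_n(t)=\frac{R_{[nt]}-\Phi([nt])}{\sqrt N},\qquad Z'_n(t)=\frac{R'_{[nt]}-\Phi([nt])}{\sqrt N}.
\]

In the infinite urn scheme the $X_k$ are i.i.d.\ with law $p$. Karlin (1967) showed that $N=\E R_n\sim\Gamma(1-\theta)\alpha(n)$ and proved the strong law and the central limit theorem for $R_n$. Chebunin and Kovalevskii (2016) proved that $Z_n$ converges weakly in the uniform metric to a continuous centered Gaussian process $Z_\theta$ with covariance
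\[
K(s,t)=(s+t)^\theta-\max(s,t)^\theta .
\]
Chebunin and Kovalevskii (2022) proved that $(Z_n,Z'_n)$ converges in the same sense to a Gaussian pair of copies of $Z_\theta$ with cross-covariance $((s+t)^\theta-1)\one(s+t>1)$. They based tests of homogeneity on this theorem; see also Abebe et al.\ (2022).

In their proof, tightness of $Z'_n$ is inherited from $Z_n$, because an i.i.d.\ sample can be reversed. Homogeneity in the sense of stationarity already gives $R'_k\stackrel{d}{=}R_k$ for each $k$. So one may hope to extend the theorem to stationary sequences whose forward process behaves well. We find how much of it survives when the forward process is exactly that of the urn scheme.

\medskip
\noindent{\bf Definition.} A stationary sequence $X$ is an {\em imitation} of $p$ if $T(0)$ has the same law as for an i.i.d.\ sequence with law $p$.
\medskip

In an imitation every $X_k$ has law $p$. The whole forward process, started at any position, has the same law as in the urn scheme, jointly with the names of the new urns.

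The related literature falls into three groups.

1. Independent balls. Further functional limit theorems are due to Durieu and Wang (2016), Chebunin and Zuyev (2019), and Garza and Wang (2024). Ben-Hamou, Boucheron and Ohannessian (2017) give concentration inequalities, and Gnedin, Hansen and Pitman (2007) give a survey.

2. Stationary sequences. D\k{e}bowski (2026) studies the mean $\E R_k$, which is the same in both directions. We know of no earlier comparison of the forward and backward fluctuations for such sequences.

3. Processes that share prescribed marginals with a classical one. Examples are the quasi-Poisson process of Moran (1967) and the fake Brownian motions of Hamza and Klebaner (2007) and Beiglb\"ock et al.\ (2021). Imitations are objects of this kind for the Markov chain $T(a)$.

Our construction uses three known ideas. Marginals depend only on the conditional mean of the dynamics given the present state (Gy\"ongy, 1986). A hidden variable can speed up a chain without changing its equilibrium (Diaconis, Holmes and Neal, 2000). Stein's equation is solved by the Ornstein--Uhlenbeck semigroup (Barbour, 1990; G\"otze, 1991).

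\section{Main results}

Put
\[
\Lambda_n=\sqrt{\theta(2^\theta-1)\log n}.
\]
Mixing is meant in the sense of ergodic theory, and no mixing rate is claimed.

\begin{theorem}\label{t1}
Let (\ref{rv}) hold. For every $\varepsilon>0$, uniformly over all imitations of $p$,
\[
\PP\Big(\sup_{0\le t\le1}|Z'_n(t)|>(1+\varepsilon)\Lambda_n\Big)\to0 .
\]
\end{theorem}

This is only a union bound. Our main result is that it cannot be improved, even in the constant.

\begin{theorem}\label{t2}
Let (\ref{rv}) hold. There is a mixing imitation of $p$ such that
\[
\Lambda_n^{-1}\sup_{0\le t\le1}|Z'_n(t)|\to_p1 .
\]
For this imitation the finite-dimensional distributions of $(Z_n,Z'_n)$ converge to those of a centered Gaussian pair $(Z,Z')$ in which the process $Z$ and the variables $Z'(t)$, $0<t<1$, are all mutually independent, and $\Var Z'(t)=K(t,t)$.
\end{theorem}

Thus the backward process need not be tight. Other Gaussian limits also occur along the full sequence of sample sizes. For $u\ge0$ let
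\[
K_u(s,t)=(s+t+u)^\theta-(\max(s,t)+u)^\theta .
\]

\begin{theorem}\label{t3}
Let (\ref{rv}) hold and $0\le\lambda<\infty$. There is a mixing imitation of $p$ for which the finite-dimensional distributions of $(Z_n,Z'_n)$ converge to those of a centered Gaussian pair $(Z,Z')$ with $Z\stackrel{d}{=}Z_\theta$ and
\[
\E Z'(s)Z'(t)=K_{\lambda|s-t|}(s,t),\qquad \E Z(s)Z'(t)=K_{\lambda(1-t)}(s,t).
\]
\end{theorem}

For $\lambda=0$ this gives $Z_n(t)-Z'_n(t)\to_p0$ for each $t$, although for $t\le1/2$ the two counts use disjoint parts of the sample.

Finally we describe all possible limits. Let $\mathbb D=\mathbb Q\cap[0,1]$. Consider a random field $W(x,t)$, $x\in\mathbb Q\cap[0,\infty)$, $t\in\mathbb D$, which is stationary in $x$ and satisfies $W(0,\cdot)\stackrel{d}{=}Z_\theta$ on $\mathbb D$. For any such field, call the law of
\[
\big(W(0,t),\,W(1-t,t)\big)_{t\in\mathbb D}
\]
{\em admissible}.

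\begin{theorem}\label{t4}
Let (\ref{rv}) hold. For any imitation of $p$, every subsequential limit of the finite-dimensional distributions of $(Z_n(t),Z'_n(t))_{t\in\mathbb D}$ is admissible. Conversely, there is one mixing imitation of $p$ for which every admissible law is such a limit.
\end{theorem}

For example, multiplying $Z_\theta$ by an independent stationary random sign gives a limit in which $Z'$ switches between $Z$ and $-Z$ at Poisson times. The use of separated scales to obtain all limits from one sequence goes back to the universal laws of Doeblin (1940).

\section{Tests of homogeneity}

Let $D_n=\max_{k\le n}|R_k-R'_k|/\sqrt{R_n}$. For i.i.d.\ balls it is tight. Let $W_n^2$ be the statistic of Chebunin and Kovalevskii (2022) for known $\theta$. It is the sum of the squared $L^2(0,1)$ norms of two bridges, which interpolate linearly the values $(R_k-(k/n)^\theta R_n)/\sqrt{R_n}$ and $(R'_k-(k/n)^\theta R_n)/\sqrt{R_n}$ at the points $k/n$.

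\begin{corollary}
Let (\ref{rv}) hold.

{\rm(i)} A test based on $R_1,\ldots,R_n$ has the same rejection probability for all imitations of $p$, including the i.i.d.\ one.

{\rm(ii)} $D_n\le(1+o_p(1))\Lambda_n$ for every imitation, and $D_n/\Lambda_n\to_p1$ for the one in Theorem~\ref{t2}.

{\rm(iii)} If $W_n^2$ is tight for i.i.d.\ balls, then it is tight uniformly over all imitations.
\end{corollary}

\begin{proof}
Part (i) is immediate. Part (ii) follows from Theorems~\ref{t1} and~\ref{t2}, since $\sup|Z_n|$ is tight and $R_n/N\to_p1$. In (iii), the forward bridge has the same law for all imitations. By convexity, the squared norm of the difference of the bridges is at most $(nR_n)^{-1}\sum_k(R_k-R'_k)^2$, and $\E(R_k-R'_k)^2\le4\Var R_k\le4N$.
\end{proof}

So the backward process consistently detects a dependence that no forward test can see. The omega-square statistic does not exploit this: with a large fixed critical value, it has small power against every imitation.

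\section{Finite schemes with prescribed fluctuations}

Fix an integer $L\ge2$. A distribution $q$ on $\{0,1,\ldots,M\}$ is {\em $L$-regular with scale $m$} if
\[
1/(Lm)\le q_i\le L/m,\qquad1\le i\le M.
\]
Put $\delta=M^{-1/2}+M/m$. We assume $\delta\le1/(2L)$, so that $q_0\ge1/2$. Urn $0$ is called {\em blank}. Its hitting time is part of $T$, but it is not counted in $R(a,k)$. Write $\bar R=R-\E R$.

In this section $C$ denotes constants depending only on $L$. Distances between laws are in total variation. A stationary chain is {\em $\tau$-refreshing} if at each step it is redrawn from its marginal law with probability $\tau$, and otherwise stays put.

The next proposition says that the curve $\bar R(a,\cdot)$ can be summarized by one of finitely many colours, and that the colour can be made to follow a prescribed sequence.

\begin{proposition}\label{p}
There is a constant $C_L$ with the following property. Let $q$ be $L$-regular with $\delta\le1/C_L$. Then there are a distribution $\pi$ on a finite set $J$, with $\min\pi_j\ge1/C_L$, and numbers $\rho_j(k)$, with $\sum_j\pi_j\rho_j(k)=0$, for which the following holds.

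Let $\ell$ be an integer and $(\kappa_a)_{a\in\mathbb Z}$ a stationary sequence with marginal $\pi$ such that
\begin{equation}\label{speed}
C_Lm/\sqrt M\le\ell\le m,\qquad\PP(\kappa_0\ne\kappa_1)\le1/(C_L\ell).
\end{equation}
Then there is a stationary mixing sequence $(X_a,\chi_a)_{a\in\mathbb Z}$ such that $X$ is an imitation of $q$, $\chi_a$ has law $\pi$, and:

{\rm(a)} $\E(\bar R(a,k)-\rho_{\chi_a}(k))^2\le M/L$ for $0\le k\le Lm$;

{\rm(b)} the laws of $(\chi_0,\ldots,\chi_h)$ and $(\kappa_0,\ldots,\kappa_h)$ are within $C_L\delta h/\ell$;

{\rm(c)} if $\kappa$ is $\tau$-refreshing, the joint law of $\chi_0$ and $(\chi_b)_{b\ge h}$ is within $C_L\delta h/\ell+(1-\tau)^h$ of the product of its two marginals.
\end{proposition}

Let $\mu$ be the law of $T=T(0)$ for i.i.d.\ balls, and let $T_{-i}$ be $T$ without its $i$th coordinate. We first show that the coordinates are nearly independent.

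\begin{lemma}\label{l1}
Let $h_1,\ldots,h_M$ be functions on $\mathbb N$ of total variation at most $V$, with $h_i(k+1)=h_i(k)$ for $k>Lm$. Under $\mu$,
\begin{gather}
\Big|\Var\sum_ih_i(T_i)-\sum_i\Var h_i(T_i)\Big|\le CV^2M^2/m,\label{var}\\
\E\big|\E(h_i(T_i)\mid T_{-i})-\E h_i(T_i)\big|\le CV\sqrt M/m.\label{cond}
\end{gather}
In particular, $\Var\sum_ih_i(T_i)\le CV^2M$.
\end{lemma}

\begin{proof}
By summation by parts it suffices to consider the indicators $\one(T_i>k)$ with $k\le Lm$. For $i\ne j$ and $k\le l$,
\begin{multline}\label{neg}
\cov(\one(T_i>k),\one(T_j>l))\\
=(1-q_j)^{l-k}\big[(1-q_i-q_j)^k-(1-q_i)^k(1-q_j)^k\big]\in[-kq_iq_j,0].
\end{multline}
This gives (\ref{var}).

Let $\mathcal F_l$ be generated by the events $\{T_j=r\}$, $j\ne i$, $r\le l$. Given the first $k$ balls, the law of $T_{-i}$ depends only on $\mathcal F_k$. Hence
\[
\PP(T_i>k\mid T_{-i})=\PP(T_i>k\mid\mathcal F_k)=\PP(T_i>k)\,Y_k,
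\]
where $Y_l$ is the likelihood ratio on $\mathcal F_l$ of the scheme with probabilities $q_j/(1-q_i)$, $j\ne i$. This martingale starts at $1$, and $Y_l\le(1-q_i)^{-l}\le C$ for $l\le Lm$.

Let $s$ be the total probability of the urns $j\ne i$ that are empty before step $l$. Given $\mathcal F_{l-1}$, the increment $Y_l-Y_{l-1}$ is $Y_{l-1}q_i/(1-q_i)$ times a variable equal to $1$ with probability $s$ and to $-s/(1-s)$ otherwise. So the increments with $l\le T_0$ have total $L^1$ norm at most $Cq_i\E T_0\le C/m$. For $l>T_0$ we have $s\le LM/m\le1/2$. These increments are orthogonal, with second moments at most $CM/m^3$. Thus $\E|Y_k-1|\le C\sqrt M/m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p}]
The constant $C_L$ is chosen last, so $\delta$ may be assumed small. In Steps 1--3 expectations are under $\mu$.

{\bf Step 1 (a nearly Gaussian statistic).}
Let $\eta=1/(16L^2)$ and $d=L/\eta$. Take $g=(g^{(1)},\ldots,g^{(d)})$, where $g^{(r)}$ is smooth and nonincreasing, equals $1$ on $[0,(r-1)\eta]$, and vanishes on $[r\eta,\infty)$. Let $\Sigma$ be the average over $1\le i\le M$ of the covariance matrices of $g(T_i/m)$. The functions $1,g^{(1)},\ldots,g^{(d)}$ are linearly independent on $[0,L]$, and $\PP(T_i=k)\ge1/(Cm)$ for $k\le Lm$. Hence $\Sigma\ge I/C$. For $i\ge1$ put
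\[
g_i(k)=(M\Sigma)^{-1/2}\big(g(k/m)-\E g(T_i/m)\big),\qquad F=F(T)=\sum_{i=1}^Mg_i(T_i).
\]
We omit the argument $T_i$ from now on. The vector $F_i=F-g_i$ is a function of $T_{-i}$. We have $|g_i|\le C/\sqrt M$ and $\sum_i\E g_ig_i^\top=I$. Lemma~\ref{l1} gives
\[
\E\Big|\sum_ig_ig_i^\top-I\Big|\le C/\sqrt M,\qquad\E|F|^2=d+O(\delta).
\]

Let $\gamma$ be the standard Gaussian law on $\mathbb R^d$. For smooth $f$, let $|f|_3$ be the largest supremum norm of its partial derivatives of orders $1,2,3$. The field
\[
H_f(x)=\int_0^\infty e^{-s}\int\nabla f\big(e^{-s}x+\sqrt{1-e^{-2s}}\,y\big)\,\gamma(dy)\,ds
\]
is linear in $f$ and solves Stein's equation $x\cdot H_f-\operatorname{div}H_f=f-\gamma(f)$. It is bounded by $C|f|_3$, together with its first two derivatives. Expanding $H_f(F_i)$ around $F$ gives the first bound below, and (\ref{cond}) gives the second:
\begin{gather}
\E\Big|\sum_ig_i\cdot H_f(F_i)-f(F)+\gamma(f)\Big|\le C\delta|f|_3,\label{s1}\\
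\sum_i\E\big|\E(g_i\cdot H_f(F_i)\mid T_{-i})\big|\le C\delta|f|_3.\label{s2}
\end{gather}
Consequently
\begin{equation}\label{s3}
|\E f(F)-\gamma(f)|\le C\delta|f|_3 .
\end{equation}
So, as $\delta\to0$, the law of $F$ tends to $\gamma$ together with its second moment.

{\bf Step 2 (colours).}
Choose finitely many points $z_j\in\mathbb R^d$ and smooth, strictly positive functions $U_j$, $j\in J$, constant outside a compact set, such that
\[
\sum_jU_j=1,\qquad\int\sum_jU_j(x)|x-z_j|^2\,\gamma(dx)\le\frac1{16L}.
\]
To do so, take a fine partition of unity on a large ball, add one function for the rest of the space, and mix with small constants. The choice depends only on $L$.

Given $T$, draw $\chi^*$ with probabilities $U_j(F)$. Define
\[
\pi_j=\E U_j(F),\qquad\rho_j(k)=\E(\bar R(0,k)\mid\chi^*=j).
\]
Then $\pi_j\ge1/C$. Since $\Var R(0,k)\le M$ by (\ref{neg}), we have $|\rho_j(k)|\le C\sqrt M$.

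Let $(r-1)\eta\le k/m\le r\eta$. The function $l\mapsto\one(l\le k)-g^{(r)}(l/m)$ is bounded by $1$, has variation at most $2$, and is nonzero at no more than $\eta m+1$ points. By (\ref{var}),
\[
\E(\bar R(0,k)-\sqrt M\,v\cdot F)^2\le M(L\eta+C\delta),
\]
where $v$ is the $r$th column of $\Sigma^{1/2}$, so $|v|\le1$. By Step 1, $\E|F-z_{\chi^*}|^2\le1/(16L)+o(1)$ as $\delta\to0$. Conditional expectation is the best predictor, so for small $\delta$
\begin{equation}\label{ideal}
\E(\bar R(0,k)-\rho_{\chi^*}(k))^2\le M/(2L),\qquad k\le Lm.
\end{equation}

{\bf Step 3 (transition weights).}
We shall generate the balls from right to left. Putting a ball with urn $i$ in front changes $T$ to $S_iT$, where $(S_iT)_i=1$ and $(S_iT)_j=T_j+1$ for $j\ne i$. If $(T,i)$ has law $\mu\otimes q$, then $S_iT$ has law $\mu$.

Let $Q$ be the law of $(\kappa_0,\kappa_1,\ldots)$. For $w=(w_0,w_1,\ldots)$ put $w^+=(w_1,w_2,\ldots)$ and
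\[
u_w=\frac1\ell\sum_{b=0}^{\ell-1}\frac{U_{w_b}}{\pi_{w_b}},\qquad f_w=u_{w^+}-u_w .
\]
Then $1/C\le u_w\le C$, $|u_w|_3\le C$ and $|f_w|_3\le C/\ell$. Moreover, $\E u_w(F)=1$ for every $w$, and $\int u_w\,Q(dw)\equiv1$.

Define $\mathcal A_ih(k)=q_ih(1)+(1-q_i)h(k+1)-h(k)$, so that $\E\mathcal A_ih(T_i)=0$. Let $\beta_i=\mathcal A_ig_i$ and $G_i=\mathcal A_i(g_ig_i^\top)$. The supremum and the variation of $\beta_i$ are at most $C/(m\sqrt M)$, and those of $G_i$ are at most $C/(mM)$. Put $\psi_0=0$ and
\begin{gather*}
\psi_i=g_i\cdot H_{f_w}(F_i)-\beta_i\cdot\nabla u_w(F_i),\qquad1\le i\le M,\\
\phi_i(w,T)=q_i\,u_w(F(S_iT))+\psi_i,\qquad0\le i\le M.
\end{gather*}
Since $|\psi_i|\le C/(\ell\sqrt M)$, condition (\ref{speed}) with large $C_L$ gives $q_i/C\le\phi_i\le Cq_i$.

The weights have three further properties:
\begin{gather}
\int\phi_i(w,T)\,Q(dw)=q_i\quad\text{for all $i$ and $T$},\label{exact}\\
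\sum_i\E\big|\E(\phi_i\mid T_{-i})-q_iu_w(F(S_iT))\big|\le C\delta/\ell\quad\text{for all $w$},\label{out}\\
\E\Big|\sum_i\phi_i-u_{w^+}(F)\Big|\le C\delta/\ell\quad\text{for all $w$}.\label{in}
\end{gather}
Identity (\ref{exact}) holds by linearity, because $u_w$ averages to $1$ and $f_w$ to $0$. Bound (\ref{out}) follows from (\ref{s2}) and from (\ref{cond}) for $\beta_i$, because $S_iT$ is a function of $T_{-i}$.

To prove (\ref{in}), let $\Delta_i=F(S_iT)-F(T)$. Then $\Delta_0=O(\sqrt M/m)$, and $\Delta_i=g_i(1)-g_i+O(\sqrt M/m)$ for $i\ge1$. Also
\[
G_i=q_i(g_i(1)-g_i)(g_i(1)-g_i)^\top+\beta_ig_i^\top+g_i\beta_i^\top+O(M^{-1}m^{-2}).
\]
Therefore
\begin{gather*}
\sum_{i\ge0}q_i\Delta_i=\sum_{i\ge1}\beta_i,\qquad\sum_{i\ge0}q_i|\Delta_i|^3=O(\delta/m),\\
\sum_{i\ge0}q_i\Delta_i\Delta_i^\top=\sum_{i\ge1}(G_i-\beta_ig_i^\top-g_i\beta_i^\top)+O(\delta/m).
\end{gather*}
Expand $u_w(F+\Delta_i)$ and $\nabla u_w(F-g_i)$ around $F$. The terms containing $\beta_i$ cancel, leaving
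\begin{multline*}
\sum_{i\ge0}q_iu_w(F(S_iT))-\sum_{i\ge1}\beta_i\cdot\nabla u_w(F_i)\\
=u_w(F)+\tfrac12\operatorname{tr}\Big(\nabla^2u_w(F)\sum_{i\ge1}G_i\Big)+O(\delta/m).
\end{multline*}
By Lemma~\ref{l1}, $\E|\sum_iG_i|\le C\delta/m$. Since $\E f_w(F)=0$, bounds (\ref{s1}) and (\ref{s3}) show that $\sum_ig_i\cdot H_{f_w}(F_i)$ is within $C\delta/\ell$ of $f_w(F)$ in $L^1$. As $\ell\le m$, this proves (\ref{in}).

{\bf Step 4 (an exactly stationary chain).}
Densities of $(w,T)$ are taken with respect to $Q\otimes\mu$. Suppose two densities both have $T$-marginal $\mu$. By maximal coupling given $T$, we can pass from one to the other by changing only $w$, with probability equal to half their $L^1$ distance. Call this a {\em correction}.

Let $\nu$ be the law with density $u_w(F)$. Its marginals are $Q$ and $\mu$. Starting from $\nu$, perform the following operations.
\begin{enumerate}
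\item[1.] Put a new symbol in front of $w$, drawn from the law of $\kappa_{-1}$ given $(\kappa_0,\kappa_1,\ldots)=w$. The density becomes $u_{w^+}(F)$.
\item[2.] Correct the density to $\sum_i\phi_i$. This is possible by (\ref{exact}).
\item[3.] Draw an urn $i$ with probability proportional to $\phi_i(w,T)$, and replace $T$ by $S_iT$.
\item[4.] Correct the density to $u_w(F)$.
\item[5.] With probability $\delta/\ell$, redraw $w$ from $\nu(\,\cdot\mid T)$.
\end{enumerate}

By (\ref{exact}), the pair $(T,i)$ in operation 3 has law $\mu\otimes q$. So the new $T$ has law $\mu$ exactly, and operation 4 is possible. The vector $S_iT$ carries the same information as $(i,T_{-i})$. Hence the density after operation 3, at the point $(w,S_iT)$, is $\E(\phi_i\mid T_{-i})/q_i$. By (\ref{in}) and (\ref{out}),
\begin{equation}\label{fail}
\PP(\text{$w$ is changed in operation 2, 4 or 5})\le C\delta/\ell .
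\end{equation}

The five operations define a Markov kernel that preserves $\nu$. Let $(w^{(a)},T^{(a)})_{a\in\mathbb Z}$ be the stationary chain, run in the direction of decreasing $a$. Let $X_a$ be the urn drawn in the step from $a$ to $a-1$, and let $\chi_a=w^{(a)}_0$. The recursion $T^{(a-1)}=S_{X_a}T^{(a)}$ implies $T^{(a)}=T(a)$. Thus $X$ is an imitation of $q$, and $\chi_a$ has law $\pi$.

From any state, with probability bounded below, the chain draws the urns $0,1,\ldots,M$ in turn and then redraws $w$. After that its law does not depend on the initial state. This is Doeblin's condition, so the chain is mixing, and so is $(X_a,\chi_a)$.

{\bf Step 5 (verification of (a)--(c)).}
If $w_0=\ldots=w_{\ell-1}$, then $u_w=U_{w_0}/\pi_{w_0}$. By (\ref{ideal}), such $w$ contribute at most $M/(2L)$ to the expectation in (a). The other $w$ have $Q$-measure at most $1/C_L$ by (\ref{speed}), and contribute at most $CM/C_L$. This proves (a).

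Run the chain from $a=h$ to $a=0$. Alongside, run a copy of $w^{(h)}$ that undergoes only operation 1, with the same random numbers. By (\ref{fail}), the two agree throughout, except with probability $C\delta h/\ell$. The copy ends with law $Q$, which gives (b). A $\tau$-refreshing chain is reversible. So in that case, with probability $1-(1-\tau)^h$, the first symbol of the final copy is a fresh draw from $\pi$, independent of $(\chi_b)_{b\ge h}$. This gives (c).
\end{proof}

\section{Interleaving of finite schemes}

Take disjoint finite {\em classes} $A_c\subset\{2,3,\ldots\}$, indexed by positive integers $c$. Let $M_c=|A_c|$ and $P_c=\sum_{i\in A_c}p_i$. Choose $r_c>P_c$ with $\sum_c(r_c-P_c)<p_1$. The $c$th finite scheme gives probability $p_i/r_c$ to $i\in A_c$, and the rest to its blank. Let $(X^c,\chi^c)$ be given by Proposition~\ref{p}, with parameters $L_c,m_c,\delta_c,\ell_c,\kappa^c$.

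Put $r_0=1-\sum_{c\ge1}r_c$. Let $\xi_1,\xi_2,\ldots$ be i.i.d.\ with $\PP(\xi_1=c)=r_c$, and let $\sigma_c(k)=\#\{l\le k:\xi_l=c\}$. Define
\[
X_k=X^c_{\sigma_c(k)}\quad\text{if }\xi_k=c,
\]
reading every blank as urn $1$. Here $X^0$ is an i.i.d.\ sequence that carries the remaining mass of $p$, and $\xi$, $X^0$ and the pairs $(X^c,\chi^c)$ are independent.

The sequence $X$ is stationary, as one sees by conditioning on $\xi_1,\ldots,\xi_a$. The vector $T(0)$ is a function of $\xi$ and the vectors $T^c(0)$. If all $X^c$ were i.i.d., then $X$ would be i.i.d.\ with law $p$. Hence $X$ is an imitation of $p$.

To see that $X$ is mixing, fix the values of $\xi$ on two finite windows. They involve finitely many of the independent mixing sequences $X^c$. As the windows move apart, the gap between them in each $X^c$ tends to infinity in probability. So probabilities of cylinder events factorize in the limit.

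We may use either the numbers $\rho^c_j(k)$ of Proposition~\ref{p} or the conditional means
\begin{equation}\label{cm}
\rho^c_j(k)=\E(\bar R^c(a,k)\mid\chi^c_a=j).
\end{equation}
The latter are also centered, satisfy (a), and are bounded by $(C_{L_c}M_c)^{1/2}$. For a finite set $\mathcal C$ of classes put $A=\bigcup_{c\in\mathcal C}A_c$ and
\[
j_c(a)=\chi^c_{\sigma_c(a)},\qquad V(a,k)=\sum_{c\in\mathcal C}\rho^c_{j_c(a)}([r_ck]).
\]

\begin{lemma}\label{l2}
Let $r_cn\le L_cm_c$ for $c\in\mathcal C$, and put
\[
B=\Big(\sum_{c\in\mathcal C}\frac{M_c}{L_c}\Big)^{1/2}+2\sum_{c\in\mathcal C}\frac{P_c}{r_c}(\sqrt{r_cn}+1)+\Big(\sum_{i\notin A}\min(1,np_i)\Big)^{1/2}+1 .
\]
For $a\ge0$ and $k\le n$, the error $e(a,k)=R(a,k)-\Phi(k)-V(a,k)$ satisfies $\E|e(a,k)|\le B$. With the choice (\ref{cm}), also
\[
\E\big(|e(a,k)|\ \big|\ j_c(a),\,c\in\mathcal C\big)\le B\max_{c\in\mathcal C}C_{L_c}.
\]
\end{lemma}

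\begin{proof}
For fixed $a$, the pairs $(j_c(a),T^c(\sigma_c(a)))$ are independent of each other and of $\xi$. Split the error into three centered parts.

The first part is the sum over $\mathcal C$ of the independent variables $\bar R^c(\sigma_c(a),[r_ck])-\rho^c_{j_c(a)}([r_ck])$. By (a), its variance is at most $\sum M_c/L_c$.

The second part comes from replacing $[r_ck]$ by $\sigma_c(a+k)-\sigma_c(a)$. These lengths differ by at most $\sqrt{r_cn}+1$ in mean, and each ball of $X^c$ is non-blank with probability $P_c/r_c$. Centering gives the factor $2$.

The third part counts the urns outside $A$. Urn $1$ contributes at most $1$. The indicators of the others are negatively correlated, because $X$ is an imitation.

Now condition on the colours. With (\ref{cm}), the summands of the first part stay independent and centered. Each summand of the first two parts is independent of all colours but its own, so its absolute moments grow by a factor of at most $C_{L_c}$. Apart from urn $1$, the third part is independent of the colours in $\mathcal C$.
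\end{proof}

We shall use standard consequences of (\ref{rv}); see Bingham, Goldie and Teugels (1987) and Gnedin, Hansen and Pitman (2007). The sequence $p_i$ varies regularly with index $-1/\theta$. Both $\Phi([nt])/N$ and $\sum_i(1-e^{-np_it})/N$ tend to $t^\theta$, uniformly for bounded $t$. Karamata's theorem gives $\sum_{p_i<1/x}p_i=O(\alpha(x)/x)$.

From now on $C$ depends only on $p$. Let $\vartheta=\min(\theta,1-\theta)/2$. By Potter's bounds, for large $n$ and $1\le\omega\le\log n$,
\begin{equation}\label{tail}
\begin{gathered}
\alpha(n\omega)\le C\omega^{1-\vartheta}N,\qquad\alpha(n/\omega)\ge N/(C\omega),\\
\sum_{i:\ np_i\notin[1/\omega,\omega]}\min(1,np_i)\le C\omega^{-\vartheta}N.
\end{gathered}
\end{equation}

\section{Proof of Theorem~\ref{t1}}

For any imitation, $R'_k$ is distributed as $R_k$ in the urn scheme. There the occupancy indicators are negatively associated, so the moment generating function of their sum is at most that for independent indicators (Dubhashi and Ranjan, 1998). The sum of their variances is $v_k=\Phi(2k)-\Phi(k)$. Bernstein's inequality gives
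\[
\PP(|R'_k-\Phi(k)|>x)\le2\exp\Big(-\frac{x^2}{2v_k+2x/3}\Big).
\]
Since $\max_{k\le n}v_k\sim(2^\theta-1)N$ and $\log N\sim\theta\log n$, for $x=(1+\varepsilon/2)\Lambda_n\sqrt N$ this is at most $N^{-(1+\varepsilon/2)^2/2+o(1)}$.

Divide $[0,n]$ by at most $\sqrt N+2$ integer points, including the endpoints, so that $\Phi$ increases by at most $\sqrt N+1$ between neighbours. With probability tending to one, the deviation is at most $x$ at all these points. Both $R'_k$ and $\Phi(k)$ are monotone, so it is then at most $x+\sqrt N+1$ everywhere. \qed

\section{Proof of Theorems~\ref{t2} and~\ref{t3}}

{\bf Step 1 (classes).}
Let $\zeta=(1/\theta-1)/2$. For $c\ge c_0$, with $c_0$ large, put
\[
A_c=\{i:\ c\le\log^3i<c+1\},\qquad i_c=\min A_c,\qquad r_c=i_c^\zeta P_c,\qquad m_c=r_c/p_{i_c}.
\]
As $\sum i^\zeta p_i<\infty$, we have $\sum r_c<p_1$. Further, $M_c\sim i_c/(3\log^2i_c)$, and $p_i/p_{i_c}\to1$ uniformly on $A_c$. So $m_c\sim i_c^\zeta M_c$, the $c$th scheme is $2$-regular, and $\delta_c\le i_c^{-\zeta'}$ for some $\zeta'>0$.

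Let $L_c\to\infty$ so slowly that $C_{L_c}\le\log c$. Take $\kappa^c$ to be $\tau_c$-refreshing, where
\begin{align*}
\ell_c&=\lceil m_cM_c^{-1/2}\log c\rceil,&\tau_c&=1/(\ell_c\log c)&&\text{for Theorem~\ref{t2}},\\
\ell_c&=[m_c/\log^2c],&\tau_c&=\lambda/m_c&&\text{for Theorem~\ref{t3}}.
\end{align*}
Condition (\ref{speed}) holds in both cases. Let $X$ be the interleaved sequence, and use (\ref{cm}).

{\bf Step 2 (approximation by colours).}
Let $\omega=\omega_n\to\infty$ so slowly that $\omega\le\log\log n$ and $\omega^2\le L_c$ whenever $np_{i_c}\le\log n$. Take
\[
\mathcal C=\{c:\ 1/\omega\le np_{i_c}\le\omega\}.
\]
By (\ref{tail}), $N/(C\omega)\le i_c\le C\omega N$ on $\mathcal C$, and $\sum_{\mathcal C}M_c\le C\omega N$. Hence, uniformly on $\mathcal C$,
\[
c\sim\log^3N,\qquad C_{L_c}=O(\log\log n),\qquad M_c\le C\omega N/\log^2N .
\]
In particular $|\mathcal C|=O(\log^3N)$, and
\begin{equation}\label{small}
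\text{every summand of $V(a,k)$ is $o\big(\sqrt{N/\log N}\big)$, uniformly.}
\end{equation}
We have $r_cn\le\omega m_c$ and $(P_c/r_c)\sqrt{r_cn}\le i_c^{-\zeta/2}\sqrt{\omega M_c}$. Together with (\ref{tail}), this shows that Lemma~\ref{l2} applies with $B=o(\sqrt N)$.

{\bf Step 3 (covariances at one starting point).}
Let $k\le l\le n$. The residuals in (a) are orthogonal to all functions of the colour. So (a) and (\ref{neg}) give
\begin{equation}\label{covc}
\sum_j\pi^c_j\,\rho^c_j([r_ck])\rho^c_j([r_cl])=\sum_{i\in A_c}\big(e^{-p_il}-e^{-p_i(k+l)}\big)+O\Big(\frac{M_c}{L_c}+\omega M_c\delta_c\Big).
\end{equation}
The errors sum to $o(N)$ over $\mathcal C$. By (\ref{tail}), uniformly for $0\le s\le t\le1$ and bounded $u\ge0$,
\begin{equation}\label{sum}
\frac1N\sum_{i\in A}e^{-np_iu}\big(e^{-np_it}-e^{-np_i(s+t)}\big)\to K_u(s,t).
\end{equation}
With $u=0$ we see that $V(a,[n\,\cdot])/\sqrt N$ has covariance $K+o(1)$, uniformly.

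{\bf Step 4 (proof of Theorem~\ref{t3}).}
By Kolmogorov's maximal inequality, with probability tending to one, $|\sigma_c(a)-r_ca|\le m_c^{2/3}$ for all $a\le n$ and $c\in\mathcal C$. Condition on such a $\xi$. By (b), all $\chi^c$, $c\in\mathcal C$, may be replaced by $\kappa^c$ up to time $\sigma_c(n)$. The total error is $O(\sum_{\mathcal C}\omega\delta_c\log^3c)=o(1)$.

After this replacement, the covariance of the $c$th summands of $V(a,k)$ and $V(b,l)$ equals (\ref{covc}) multiplied by
\[
(1-\tau_c)^{|\sigma_c(a)-\sigma_c(b)|}=e^{-\lambda p_i|a-b|}+o(1),\qquad i\in A_c .
\]
If $a/n\to x$ and $b/n\to y$, then (\ref{sum}) gives
\[
N^{-1}\cov\big(V(a,[ns]),V(b,[nt])\big)\to K_{\lambda|x-y|}(s,t).
\]
The classes are independent, and (\ref{small}) implies Lindeberg's condition. The forward process starts at $0$, and $R'_{[nt]}$ starts at $n-[nt]$. Lemma~\ref{l2} now proves Theorem~\ref{t3}.

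{\bf Step 5 (fast loss of memory).}
Take the parameters for Theorem~\ref{t2}. Fix $0<\varepsilon<1/4$ and let $d_n=\lceil nN^{-1/2+\varepsilon}\rceil$. With $h_c=\lceil c/\tau_c\rceil$, the bound in (c) is at most $N^{-\zeta'/2}$ for all $c\in\mathcal C$ and large $n$.

We have $h_c/r_c=nN^{-1/2+o(1)}$. So, for given $a,b$ with $b-a\ge d_n$, Chernoff's bound gives
\begin{equation}\label{clock}
\PP\big(\sigma_c(b)-\sigma_c(a)<h_c\text{ for some }c\in\mathcal C\big)=o(1/N).
\end{equation}
Condition on $\xi$ and apply (c) repeatedly. The colour vectors $(j_c(a))_{c\in\mathcal C}$ at any fixed number of starting points, at least $d_n$ apart, are independent up to $o(1)$ in total variation. Step 3, Lindeberg's theorem and Lemma~\ref{l2} give the finite-dimensional limit in Theorem~\ref{t2}.

For two starting points we also have a multiplicative bound. Given $\xi$ outside the event in (\ref{clock}), the probability that $j_c(a)=j$ and $j_c(b)=j'$ is at most $\pi^c_j\pi^c_{j'}(1+C_{L_c}^2N^{-\zeta'/2})$. The product of these correction factors over $\mathcal C$ is $1+o(1)$. Hence, uniformly over events $E_a,E_b$ determined by the colour vectors at $a$ and $b$,
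\begin{equation}\label{pair}
\PP(E_a\cap E_b)\le(1+o(1))\PP(E_a)\PP(E_b)+o(1/N),\qquad b-a\ge d_n .
\end{equation}

{\bf Step 6 (the maximum).}
Let $a$ run over the multiples of $d_n$ in $[0,\varepsilon n]$. There are $N^{1/2-\varepsilon+o(1)}$ of them. Put
\[
x=\big((1-\varepsilon)(1-4\varepsilon)(2^\theta-1)N\log N\big)^{1/2},\qquad E_a=\{V(a,n-a)\ge x\}.
\]
By Step 3, for large $n$ the variance of $V(a,n-a)$ lies between $(1-\varepsilon)(2^\theta-1)N$ and $N$.

We use Kolmogorov's lower exponential bound (Stout, 1974, Theorem 5.2.2). Suppose independent centered summands are bounded by $y$, their sum has variance $s^2$, $x/s\to\infty$ and $xy/s^2\to0$. Then the sum exceeds $x$ with probability at least $\exp(-(1+o(1))x^2/(2s^2))$. By (\ref{small}) it applies here, and gives $\PP(E_a)\ge N^{-1/2+2\varepsilon-o(1)}$ uniformly.

So $\mathcal N=\sum_a\one(E_a)$ has $\E\mathcal N\to\infty$. By (\ref{pair}) and Chebyshev's inequality, $\mathcal N/\E\mathcal N\to_p1$.

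Let $\mathcal N'$ count those $a$ for which $E_a$ occurs and $|e(a,n-a)|>\varepsilon x$. The conditional bound in Lemma~\ref{l2} is $o(\sqrt N\log\log n)=o(x)$. Hence $\E\mathcal N'=o(\E\mathcal N)$, and $\PP(\mathcal N>\mathcal N')\to1$. On this event some $a$ satisfies
\[
R'_{n-a}-\Phi(n-a)=V(a,n-a)+e(a,n-a)\ge(1-\varepsilon)x .
\]
The sequence $X$ does not depend on $\varepsilon$. Letting $\varepsilon\downarrow0$ and using Theorem~\ref{t1} proves Theorem~\ref{t2}. \qed

\section{Proof of Theorem~\ref{t4}}

{\bf Step 1 (necessity).}
The fields $(R([nx],[nt])-\Phi([nt]))/\sqrt N$, with rational $x\ge0$ and $t\in\mathbb D$, are tight in the product topology. Changing the starting point by one changes $R$ by at most one. So every limit field is stationary in $x$, has section $Z_\theta$ at $x=0$, and gives the limit of $(Z_n,Z'_n)$ in the stated form.

{\bf Step 2 (one class for each scale).}
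Choose fields $W^1,W^2,\ldots$ whose admissible laws are weakly dense among all admissible laws, each occurring infinitely often. For $c\ge1$ put
\[
A_c=\{i:\ 1/L_c\le n_cp_i\le L_c\},\qquad r_c=2^{-c}p_1,\qquad m_c=r_cn_c .
\]
This scheme is $L_c$-regular. For fixed $L_c\ge2$, both $\delta_c$ and $P_c$ tend to zero as $n_c\to\infty$.

Apply Lemma~\ref{l2} with $\mathcal C=\{c\}$, $n=n_c$ and the numbers $\rho^c_j$ of Proposition~\ref{p}, which do not depend on $\kappa^c$. By (\ref{tail}), $\limsup_{n\to\infty}B/\sqrt N\le CL_c^{-\vartheta/2}$. Fix $L_c$ so that this is less than $1/c$. The bound does not depend on the other classes. We shall take $n_c$ large, and in particular so large that $A_c$ avoids urn $1$ and all earlier classes.

{\bf Step 3 (prescribing the colours).}
Let $\mathbb D_c=\{b/c!:\ 0\le b\le c!\}$. Lemma~\ref{l2}, for a sequence $\kappa^c$ that is constant in time, couples a colour of law $\pi^c$ with $Z_n$. Also $Z_n$ converges in law to $Z_\theta$ on $\mathbb D_c$, with bounded second moments. So for large $n$ there is a coupling of $Z_\theta$ with a colour $j$ of law $\pi^c$ such that
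\[
\E\big|N^{-1/2}\rho^c_j([r_c[nt]])-Z_\theta(t)\big|\le2/c,\qquad t\in\mathbb D_c .
\]

Using this coupling, draw a colour $j^*_b$ given $W^c(b/c!,\cdot)$, conditionally independently for $b=0,1,\ldots$. This sequence is stationary, and we extend it to $b\in\mathbb Z$. Let $h=[m_c/c!]$, and let $\upsilon$ be independent and uniform on $\{0,\ldots,h-1\}$. Put
\[
\kappa^c_a=j^*_{[(a+\upsilon)/h]},\qquad\ell_c=[h/C_{L_c}].
\]
Then $\kappa^c$ is stationary with marginal $\pi^c$, and (\ref{speed}) holds for large $n$.

{\bf Step 4 (approximation of the pair).}
Let $n\to\infty$ with $c$ fixed. By (b), we can couple $\chi^c$ with $(\kappa^c,W^c)$, independently of $\xi$, so that $\chi^c=\kappa^c$ on $[0,2m_c]$ with probability tending to one. For $t=1-b/c!$ we have $\sigma_c(n-[nt])=bh+o_p(h)$. Hence we can choose $n=n_c$ so that, with probability at least $1-1/c$,
\[
j_c(n-[nt])=j^*_b\quad\text{for all }t=1-b/c!\in\mathbb D_c .
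\]
This includes $j_c(0)=j^*_0$.

For each $t\in\mathbb D_c$, the differences
\[
|Z_{n_c}(t)-W^c(0,t)|,\qquad|Z'_{n_c}(t)-W^c(1-t,t)|
\]
have expectation at most $3/c$ on that event. Every $t\in\mathbb D$ belongs to $\mathbb D_c$ for large $c$. Thus each law in our dense family is a subsequential limit for the interleaved sequence. The set of subsequential limits is closed, so it contains every admissible law. \qed

\end{document}
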